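# When to Cut: The Value of Hindsight in Reinforcement Learning with Segment Reward Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning (RL) with segment feedback, an episode of length $H$ is cut into at most $m$ segments, and each segment receives one reward signal. The cuts may be chosen before the episode (blind), while it runs (live), or after it ends (in hindsight). We ask how much this timing can change the optimal regret on one and the same linear MDP with known transitions. Under binary feedback, the largest ratio of instance-optimal regrets is $\Theta(H^{3/2}/\sqrt m)$ between blind and hindsight learners, and $\widetilde\Theta(H/\sqrt m)$ between live and hindsight learners. Under sum feedback, both ratios are $\Theta(H/m)$. The upper bounds come from simple random cutting rules and do not depend on the feature dimension. The lower bounds need only six features. Hence segmenting according to the realized features provably helps, which settles a question of Liu et al. (2026), but its advantage over random cuts is never exponential.

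## 1 Introduction

Many applications of RL cannot supply a reward for every step. A person who evaluates a driving policy, for instance, will rate a few clips of a trip and not each movement of the wheel. Du et al. (2025) formalized this as RL with segment feedback, and Liu et al. (2026) extended the model to linear MDPs.

Someone has to decide where the clips begin and end. Liu et al. (2026) consider equal-length segments, and also a variable model in which the learner cuts after inspecting the whole trajectory. Their regret upper bound for the variable model is smallest for equal lengths, and the features enter it only through logarithms. They leave open whether a learner can profit from cutting according to the realized features.

Their variable model grants two freedoms at once: the segments may be unequal, and they may depend on the trajectory. The second has a practical cost, because the episode must be recorded before any clip is selected. There is also an intermediate option, which is to start and stop clips while the episode runs. This leads to our question: *on a given MDP, how much regret can be saved by postponing the choice of cuts?*

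There are three difficulties. (i) A long segment whose rewards cancel keeps the sigmoid unsaturated, and can be far more informative than all of its steps labeled separately. A blind learner guesses both of its endpoints with probability only about $H^{-2}$. (ii) One cutting rule must compete with every partition, against every alternative reward, on every trajectory. (iii) A separation must hold against learners that know the dynamics and adapt their cuts between episodes.

Table 1 summarizes our results. The contributions are as follows.

1. For binary feedback, we give a blind rule that depends only on $H$ and $m$. On every trajectory, it retains an $\Omega(\sqrt m/H^{3/2})$ fraction of the information of the best partition. We also give a live rule that retains an $\Omega(\sqrt m/(H\log^2H))$ fraction.
2. We turn these guarantees into regret comparisons that hold on every finite linear MDP at almost every reward parameter.
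3. We prove matching separations, up to the factor $\log^2H$. In particular, three segments chosen live can beat a binary label on every step by a factor $\Omega(H)$.
4. For sum feedback, both ratios are $\Theta(H/m)$. Thus *a large label budget makes timing irrelevant under sum feedback, but not under binary feedback.*

**Table 1.** The largest possible ratio of instance-optimal regrets, for $3\le m\le H$, $H\ge8$ and constant $r_{\max}$.

| Result | Feedback | Comparison | Ratio |
|---|---|---|---|
| Theorems 2, 3 | Binary | blind to live, or blind to hindsight | $\Theta(H^{3/2}/\sqrt m)$ |
| Theorems 4, 5 | Binary | live to hindsight | $\Omega(H/\sqrt m)$ and $O(H\log^2H/\sqrt m)$ |
| Theorem 6 | Sum | each of the three comparisons | $\Theta(H/m)$ |

## 2 Related Work

### 2.1 RL with Sparse Feedback

Trajectory-level feedback was studied by Efroni et al. (2021a) for sums, by Chatterji et al. (2021) for binary labels, and by Cassel et al. (2024) in linear MDPs. The closest works are Du et al. (2025) and Liu et al. (2026). Their guarantees are worst-case over MDPs, and their lower bounds concern equal-length segments. They do not compare ways of cutting on a fixed instance.

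Selecting informative clips is common in practice (Christiano et al., 2017; Kharyal et al., 2026). Theoretical work has addressed budgeted queries of single rewards (Efroni et al., 2021b), the choice of a common segment length (Assmus et al., 2026), and checkpoint placement in contracting chains (Emadi, 2026). We know of no earlier bound on the value of seeing a trajectory before cutting it.

### 2.2 Instance-Optimal Learning and Prophet Inequalities

Our passage from information to regret is standard. It uses the lower bound of Graves and Lai (1997) and the test-then-commit design of Lattimore and Szepesvári (2017) and Dong and Ma (2023). We include a proof because our cutting rules may depend discontinuously on the estimated parameter.

The new content lies in the cutting rules, their analysis and the hard instances. The analysis compares energies by routing along paths, in the spirit of Diaconis and Saloff-Coste (1993). The live lower bound uses the classical martingale that gives a prophet an advantage linear in the horizon (see Hill and Kertz, 1992).

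## 3 Problem Formulation

### 3.1 Episodic Linear MDPs

The MDP has finite state and action spaces of arbitrary size, horizon $H$, and features $\psi(s,a)\in\mathbb R^d$ (Jin et al., 2020). As in the variable model of Liu et al. (2026), only the reward parameter $\theta^*$ is unknown.

**Assumption 1.** We have $r(s,a)=\psi(s,a)^\top\theta^*$ and $P_h(\cdot\mid s,a)=\psi(s,a)^\top\mu_h(\cdot)$, where $\|\psi(s,a)\|_2\le1$, $\|\mu_h(\mathcal S)\|_2\le\sqrt d$, and
$$\theta^*\in\Theta:=\{\theta:\ \|\theta\|_2\le r_{\max}\sqrt d,\ \ |\psi(s,a)^\top\theta|\le r_{\max}\text{ for all }s,a\}.$$

Let $\Pi$ be the set of deterministic Markov policies. Write $\psi_h=\psi(s_h,a_h)$ and $\phi^\pi=\mathbb E_\pi\sum_h\psi_h$. The gap of $\pi$ is $\Delta_\pi(\theta)=\max_{\pi'}(\phi^{\pi'}-\phi^\pi)^\top\theta$. Outside Appendix A, constants hidden by $O$, $\Omega$, $\lesssim$ and $\asymp$ depend only on $r_{\max}$.

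### 3.2 Segment Feedback

For integers $0\le a<b\le H$, the segment $[a,b]$ consists of steps $a+1,\dots,b$. Its feature is $\phi_{[a,b]}=\sum_{h=a+1}^b\psi_h$. After the episode, each segment of the chosen partition independently produces one signal:

- under **binary feedback**, a Bernoulli variable with mean $\operatorname{sig}(\phi_{[a,b]}^\top\theta^*)$, where $\operatorname{sig}(x)=1/(1+e^{-x})$;
- under **sum feedback**, a Gaussian variable with mean $\phi_{[a,b]}^\top\theta^*$ and variance $b-a$.

### 3.3 Blind, Live and Hindsight Segmentation

A learner uses at most $m$ segments per episode, where $3\le m\le H$. It may randomize and use everything observed in earlier episodes.

- A **blind** learner fixes the partition before the episode.
- A **live** learner decides whether to cut at time $t$ after seeing steps $1,\dots,t$.
- A **hindsight** learner chooses the partition after seeing all $H$ steps.

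### 3.4 Learning Objective

The learner knows the number of episodes $K$, and its regret is $\mathcal R(K)=\sum_{k\le K}\Delta_{\pi^k}(\theta^*)$. It is *consistent* if $\mathbb E\mathcal R(K)=o(K^p)$ for all $p>0$ and all $\theta^*\in\Theta$. For a class $\mathsf X$, define
$$c_{\mathsf X}(\theta^*)=\inf_{\text{consistent learners in }\mathsf X}\ \limsup_{K\to\infty}\frac{\mathbb E\mathcal R(K)}{\log K}.$$
Let $c_\star$ be the hindsight value with no limit on the number of segments. Then $c_\star\le c_{\rm hind}\le c_{\rm live}\le c_{\rm blind}$.

We call $\theta^*$ *regular* if it is interior to $\Theta$ and all its optimal policies have the same $\phi^\pi$. Almost every parameter is regular.

## 4 From Cutting Rules to Regret

Fix a trajectory. Let $\mathrm{KL}_{\mathcal P}(\theta,\theta')$ be the KL divergence between the feedback laws of a partition $\mathcal P$ under $\theta$ and $\theta'$. Let $\mathrm{KL}_{\max}(\theta,\theta')$ be its maximum over all partitions, of any size.

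A *cutting rule* draws a partition with at most $m$ segments, possibly using a reference parameter $\theta$. It is **$\Gamma$-competitive** if, for every trajectory and all $\theta,\theta'\in\Theta$, the partition drawn with reference $\theta$ satisfies
$$\mathrm{KL}_{\max}(\theta,\theta')\le\Gamma\cdot\mathbb E_{\mathcal P}\,\mathrm{KL}_{\mathcal P}(\theta,\theta').\tag{1}$$

Algorithm 1 takes a cutting rule together with lower bounds $J_\pi(\theta,\theta')$ on the expected KL divergence that the rule collects under policy $\pi$.

> **Algorithm 1: Seg-T2C** (after Dong and Ma, 2023). Let $\kappa=\log\log K$.
>
> 1. Play each policy $\lceil\sqrt{\log K}\rceil$ times, each time making one uniformly random step a segment. Let $\hat\theta\in\Theta$ minimize the squared prediction error on these steps, and let $\hat\pi$ be optimal for $\hat\theta$.
> 2. Let $\hat A=\{\theta'\in\Theta:\Delta_{\hat\pi}(\theta')\ge\kappa^{-1/4}\}$. Minimize $\sum_\pi n_\pi\Delta_\pi(\hat\theta)$ over $n\in[0,\kappa]^\Pi$, subject to $\sum_\pi n_\pi J_\pi(\hat\theta,\theta')\ge2$ for all $\theta'\in\hat A$. If this is infeasible, go to Step 4.
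> 3. Play each $\pi$ for $\lceil n_\pi\log K\rceil$ episodes, cutting with reference $\hat\theta$. If on these episodes the likelihood ratio of $\hat\theta$ to every $\theta'\in\hat A$ is at least $K$, play $\hat\pi$ until the end.
> 4. Otherwise, repeat Step 1 with $\lceil\log^2K\rceil$ plays per policy, and play the resulting policy until the end.

**Theorem 1.** *Run Algorithm 1 with a $\Gamma$-competitive rule and $J_\pi=\mathbb E_\pi\mathrm{KL}_{\max}/\Gamma$. It is consistent, and at every regular $\theta^*$,*
$$\limsup_{K\to\infty}\frac{\mathbb E\mathcal R(K)}{\log K}\le4\Gamma\,c_\star(\theta^*).$$

The algorithm is blind or live whenever its rule is. It enumerates policies, so Theorem 1 is a statistical guarantee only. The cutting rules below take $O(H)$ time given the reference rewards.

All of our rules use the following operation. Let $k=\lfloor(m-1)/2\rfloor$ and $g=\lceil H/k\rceil\le8H/m$. To **thin** a partition, draw a uniform residue modulo $g$ in advance. Number the segments from the left, and keep only the cuts that border a segment whose number has that residue. At most $2k+1\le m$ segments result, and each original segment survives with probability at least $1/g$. Thinning preserves being blind and being live.

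## 5 Blind Segmentation with Binary Feedback

### 5.1 Algorithm BlindCut and Regret Upper Bound

> **Algorithm 2: BlindCut.** Choose one option uniformly at random.
>
> 1. Thin the partition into single steps.
> 2. Cut at a uniformly random pair $s<t$ in $\{0,\dots,H\}$.

**Theorem 2.** *Under binary feedback, BlindCut is $O(H^{3/2}/\sqrt m)$-competitive. Hence at every regular $\theta^*$,*
$$c_{\rm blind}(\theta^*)\lesssim\frac{H^{3/2}}{\sqrt m}\,c_\star(\theta^*).$$

Randomization is needed for (1) when $m<H$, since a fixed partition cannot detect a change of rewards that cancels inside one segment. Letting $\theta'\to\theta$ in (1) also gives an ordering of curvature-weighted covariance matrices. For every interior $\theta$ and every partition $\mathcal Q$,
$$\sum_{I\in\mathcal Q}\operatorname{sig}'(\phi_I^\top\theta)\,\phi_I\phi_I^\top\preceq O\Big(\frac{H^{3/2}}{\sqrt m}\Big)\,\mathbb E_{\mathcal P}\sum_{I\in\mathcal P}\operatorname{sig}'(\phi_I^\top\theta)\,\phi_I\phi_I^\top .$$

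The exponent has an electrical explanation. Regard times as nodes, and each unsaturated segment as an edge whose conductance is its probability of being labeled. If the cumulative reward rises and then falls, this network is a ladder. Its rails are single steps, with resistance $H/m$. Its rungs join times of equal cumulative reward, with resistance $H^2$. The resistance across one end of such a ladder is of the order of their geometric mean, $H^{3/2}/\sqrt m$. Appendix B proves that no other reward path is worse.

### 5.2 Regret Lower Bound

**Theorem 3.** *For $H\ge8$ and $3\le m\le H$, there is a linear MDP with $d\le6$ and a regular $\theta^*$ such that, under binary feedback, $0<c_{\rm live}(\theta^*)<\infty$ and*
$$c_{\rm blind}(\theta^*)\gtrsim\frac{H^{3/2}}{\sqrt m}\,c_{\rm live}(\theta^*).$$
*A live learner achieves this separation with three segments per episode.*

In this instance, the cumulative reward rises and then falls, turning at a random time. The informative feature builds up and cancels within a randomly placed window of length about $\sqrt{mH}$. A live learner opens a segment in the middle of the window and closes it when its reward returns to zero.

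## 6 Live Segmentation with Binary Feedback

### 6.1 Algorithm LiveCut and Regret Upper Bound

Given a reference $\theta$, define the **level** at time $t$ by
$$L(t)=\Big\lfloor\frac1{r_{\max}}\sum_{h\le t}\psi_h^\top\theta\Big\rfloor .$$
Thus $L(0)=0$, and $L$ changes by at most one per step. Let $w=\lceil\sqrt m\rceil$ and $\ell=\lfloor\log_2H\rfloor+1$.

Split the episode into **blocks**. A block ends, and the next begins, as soon as the level differs by $w$ from its value at the start of the block. The last block may be incomplete. A boundary time belongs to both adjacent blocks.

> **Algorithm 3: LiveCut.** Draw $i$ uniformly from $\{0,\dots,\ell-1\}$, and choose one option uniformly at random.
>
> 1. Thin the partition into single steps.
> 2. Draw a uniform sign. Cut at block boundaries and whenever $\pm L$ reaches a new maximum within the current block. Thin the result.
> 3. Draw $o$ uniformly from $\{-w,\dots,w\}$. In each block, number the visits to the block's starting level plus $o$ by $0,1,2,\dots$. Cut at block boundaries and at the visits numbered by multiples of $2^i$. Thin the result.
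> 4. Draw $s$ uniformly from $\{0,\dots,H-1\}$. Cut at $s$ and at the $2^i$-th later visit to level $L(s)$, if it occurs.

**Theorem 4.** *Under binary feedback, LiveCut is $O(H\log^2H/\sqrt m)$-competitive. Hence at every regular $\theta^*$,*
$$c_{\rm live}(\theta^*)\lesssim\frac{H\log^2H}{\sqrt m}\,c_\star(\theta^*).$$

In the ladder picture, a live learner has to guess only the left end of a rung. The rung resistance drops to about $H$, and the geometric mean becomes $H/\sqrt m$.

### 6.2 Regret Lower Bound

**Theorem 5.** *For $H\ge8$ and $3\le m\le H$, there is a linear MDP with $d\le6$ and a regular $\theta^*$ such that, under binary feedback, $0<c_{\rm hind}(\theta^*)<\infty$ and*
$$c_{\rm live}(\theta^*)\gtrsim\frac H{\sqrt m}\,c_{\rm hind}(\theta^*).$$
*A hindsight learner achieves this separation with three segments per episode.*

## 7 Sum Feedback and Square-Root Regret

Under sum feedback, splitting a segment never loses information. The only cost of deciding early is that the informative steps may be missed.

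**Theorem 6.** *Under sum feedback, $c_{\rm blind}(\theta^*)\le32(H/m)\,c_\star(\theta^*)$ at every regular $\theta^*$. For $H\ge8$, each of the ratios $c_{\rm blind}/c_{\rm live}$ and $c_{\rm live}/c_{\rm hind}$ is $\Omega(H/m)$ at a regular parameter of some linear MDP with $d\le6$.*

The binary separations also appear when regret is of order $\sqrt K$.

**Proposition 7.** *In each of the MDPs of Theorems 3 and 5, there is a line segment $\Theta_0\subset\Theta$ with the following property. For all large $K$, the minimax expected regrets over $\Theta_0$ of the two classes compared in that theorem differ by a factor $\Omega(H^{3/4}/m^{1/4})$ and $\Omega(H^{1/2}/m^{1/4})$, respectively.*

## 8 Conclusion and Future Work

We determined how much the timing of segmentation can affect instance-optimal regret. The answers are tight up to constants, except for a factor $\log^2H$ for live learners under binary feedback.

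Our upper bounds on regret are asymptotic and assume known transitions. Finite-time comparisons and unknown transitions remain open. The instance behind Theorem 5 uses very unlikely trajectories, and it would be interesting to know how far the ratio drops without them.

## Appendix A: Proofs for the Reduction to Cutting Rules

Constants in this appendix may depend on the instance, but not on $K$. We may assume that the reachable features span $\mathbb R^d$. Otherwise project $\Theta$ onto their span, which preserves compactness, convexity and regularity.

For regular $\theta^*$, let $\mathcal N$ be the orthogonal complement of the features that optimal policies visit with positive probability. Let $\mathrm{Alt}$ be the set of $\theta'\in\Theta\cap(\theta^*+\mathcal N)$ under which these policies are suboptimal. With sums over the policies suboptimal for $\theta^*$, define
$$G(J)=\inf\Big\{\sum_\pi n_\pi\Delta_\pi(\theta^*):\ n\ge0,\ \sum_\pi n_\pi J_\pi(\theta^*,\theta')\ge1\ \text{ for all }\theta'\in\mathrm{Alt}\Big\}.$$

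**Lemma A.1.** *Suppose that whenever a consistent learner plays $\pi$, the conditional KL divergence of the episode is at most $J_\pi(\theta^*,\theta')$ for all $\theta'\in\mathrm{Alt}$. Then $\liminf_K\mathbb E\mathcal R(K)/\log K\ge G(J)$.*

*Proof.* Fix $\theta'\in\mathrm{Alt}$. Let $B$ be the event that $\theta^*$-optimal policies are played in fewer than $K/2$ episodes. Consistency gives $\Pr_{\theta^*}(B)+\Pr_{\theta'}(B^c)\le K^{-1+o(1)}$. By the Bretagnolle–Huber inequality, this sum is at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the laws of the whole interaction.

Optimal policies contribute no divergence, because $\theta'-\theta^*\in\mathcal N$. If $N_\pi$ counts the plays of a suboptimal $\pi$, the chain rule gives
$$\sum_\pi\mathbb E[N_\pi]\,J_\pi(\theta^*,\theta')\ge(1-o(1))\log K.$$
Along a subsequence attaining a finite $\liminf$, the vectors $\mathbb E[N_\pi]/\log K$ are bounded. Any limit point is feasible for $G(J)$. ∎

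**Lemma A.2.** *Suppose that each $J_\pi$ is Lipschitz on $\Theta^2$ and that, for some $c_0>0$,*
$$c_0\,\mathbb E_\pi\sum_h\big(\psi_h^\top(\theta-\theta')\big)^2\le J_\pi(\theta,\theta')\le\mathbb E_{\pi}\mathbb E_{\mathcal P}\,\mathrm{KL}_{\mathcal P}(\theta,\theta'),$$
*where $\mathcal P$ is drawn with reference $\theta$. Then Algorithm 1 is consistent, and $\limsup_K\mathbb E\mathcal R(K)/\log K\le4G(J)$ at every regular $\theta^*$.*

*Proof.* Let $f_1,\dots,f_M$ be independent random functions on $\Theta$ whose sup norms and Lipschitz constants have bounded sub-Gaussian norms. Hoeffding's inequality, applied on a net of mesh proportional to $t$ and to the sum of the Lipschitz constants, gives
$$\Pr\Big(\sup_\theta\Big|\sum_j(f_j-\mathbb Ef_j)(\theta)\Big|>Mt\Big)\le Ct^{-d}e^{-cMt^2},\qquad 0<t<1.\tag{2}$$

*Estimation.* In Step 1, the average expected excess loss of $\theta$ is at least $c\|\theta-\theta^*\|^2$. By (2) with $t\asymp\kappa^{-4}$, the event $E=\{\|\hat\theta-\theta^*\|\le\kappa^{-2}\}$ fails with probability $o(\log^{-2}K)$. By (2) with a small constant $t$, Step 4 selects a suboptimal policy with probability $O(e^{-c\log^2K})$.

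*Consistency.* For large $K$, every positive gap under $\theta^*$ exceeds $\kappa^{-1/4}$. So if $\hat\pi$ is suboptimal, then $\theta^*\in\hat A$. By Markov's inequality for the likelihood ratio, the test then passes with probability at most $1/K$. Wrong commitments therefore cost $O(1)$ in expectation, and exploration lasts $O(\log^2K)$ episodes.

*Cost of Step 3.* Let $\theta^*$ be regular and assume $E$. For large $K$, the parameters $\hat\theta$ and $\theta^*$ have the same optimal policies. Take any $n^0$ feasible for $G(J)$. Set $n_\pi=4n^0_\pi$ on suboptimal policies and $n_\pi=\kappa$ on optimal ones. We claim that, for large $K$,
$$\sum_\pi n_\pi J_\pi(\theta^*,\theta')\ge3\qquad\text{for all }\theta'\in\hat A.$$

Write $\theta'-\theta^*=\xi+\xi^\perp$ with $\xi\in\mathcal N$ and $\xi^\perp\perp\mathcal N$. The optimal policies contribute at least $c\kappa\|\xi^\perp\|^2$, so we may assume $\|\xi^\perp\|=O(\kappa^{-1/2})$. Let $\Theta$ contain the ball of radius $r_1$ around $\theta^*$, and put $\lambda=\|\xi^\perp\|/r_1$.

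The point $\theta''=\theta^*+(1-\lambda)\xi$ equals $(1-\lambda)\theta'$ plus $\lambda$ times a point of this ball, so it lies in $\Theta$. Since $\|\theta''-\theta'\|=O(\kappa^{-1/2})=o(\kappa^{-1/4})$, it lies in $\mathrm{Alt}$. Feasibility of $n^0$ and the Lipschitz property make the sum at least $4-o(1)$. This proves the claim.

Replacing $\theta^*$ by $\hat\theta$ changes the constraints and the cost of any $n\in[0,\kappa]^\Pi$ by $O(1/\kappa)$. Hence Step 2 is feasible, and the plays in Step 3 cost at most $(4\sum_\pi n^0_\pi\Delta_\pi(\theta^*)+o(1))\log K$.

*The test passes.* On $E$, the mean log-likelihood ratio of an episode under $\theta^*$ is within $O(\kappa^{-2})$ of its mean under $\hat\theta$. The total mean is thus at least $(2-o(1))\log K$, uniformly over $\hat A$. Apply (2) with $M\asymp\kappa\log K$, padding with zero functions, and with $t$ a small multiple of $1/\kappa$. The test fails with probability $o(\log^{-2}K)$.

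Step 4 therefore costs $O(1)$ in expectation, and Step 1 costs $o(\log K)$. Taking the infimum over $n^0$ finishes the proof. ∎

*Proof of Theorem 1.* Let $J^{\max}_\pi=\mathbb E_\pi\mathrm{KL}_{\max}$. It is Lipschitz, being an average of maxima of finitely many smooth functions. The partition into single steps shows that it satisfies the quadratic lower bound of Lemma A.2. Lemma A.1 gives $c_\star\ge G(J^{\max})$, and Lemma A.2 gives the bound $4G(J^{\max}/\Gamma)=4\Gamma G(J^{\max})$. ∎

## Appendix B: Proofs for the Regret Upper Bounds

By Theorem 1, it suffices to prove competitiveness. Fix a trajectory and $\theta,\theta'\in\Theta$, and let $L$ be the level under $\theta$. Define
$$D(t)=\sum_{h\le t}\psi_h^\top(\theta'-\theta),\qquad\delta(s,t)=\min\big\{|D(t)-D(s)|,\ |D(t)-D(s)|^{1/2}\big\}.$$
Since $z\mapsto\min\{z,\sqrt z\}$ is increasing, concave and zero at zero, $\delta$ satisfies the triangle inequality.

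An interval $[s,t]$ is a **loop** if $L(s)=L(t)$, and it is **flat** if $|L(s)-L(t)|\le1$. The **energy** of a family of intervals is the sum of $\delta(s,t)^2$ over the family. Let $U$ be the energy of all single steps. Let $V$ be the largest energy of a family of loops, no two of which share a step.

We use the following fact twice.

> **First-passage splitting.** An integer sequence with increments in $\{-1,0,1\}$, whose end values differ by $k$, splits into $k$ single steps and $k+1$ possibly empty loops.

The single steps are the first arrivals at the $k$ successive values between the start and the end.

**Lemma B.1.** *Under binary feedback, (a) $\mathrm{KL}_{\mathcal P}$ is at least a constant times the energy of the flat segments of $\mathcal P$, and (b) $\mathrm{KL}_{\max}\lesssim U+V$.*

*Proof.* A segment with logit $x$ under $\theta$ and $x+z$ under $\theta'$ contributes
$$\mathrm{kl}(x,z)=\int_0^{|z|}(|z|-u)\operatorname{sig}'(x+u\operatorname{sgn}z)\,du.$$
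Recall that $\frac14e^{-|y|}\le\operatorname{sig}'(y)\le e^{-|y|}$ and $\int\operatorname{sig}'=1$.

(a) A flat segment has $|x|\le2r_{\max}$. Restricting the integral to $u\le\frac12\min\{1,|z|\}$ gives $\mathrm{kl}\gtrsim\min\{z^2,|z|\}$.

(b) We always have $\mathrm{kl}\le|z|$. If $|z|\le(1+|x|)/2$, then $\mathrm{kl}\le z^2e^{(1-|x|)/2}$. Otherwise $|z|\le2z^2/(1+|x|)$. In both cases,
$$\mathrm{kl}(x,z)\lesssim\min\{z^2/(1+|x|),\ |z|\}.$$

First-passage splitting divides the segment into $p\lesssim1+|x|$ single steps and loops. Let $z_1,\dots,z_p$ be the increments of $D$ on these pieces. Either the increments with $|z_j|\le1$, or the remaining ones, have absolute values summing to at least $|z|/2$. Hence
$$\sum_j\min\{z_j^2,|z_j|\}\ge\min\{z^2/(4p),\ |z|/2\}\gtrsim\mathrm{kl}(x,z).$$
Summing over the segments of a partition proves (b). ∎

### B.1 Blind Segmentation

**Lemma B.2.** *Let $W$ be the energy of the family of all loops. For every integer $T\ge1$, we have $V\lesssim TU+W/T$.*

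*Proof.* Fix a loop $[a,b]$. Let $U'$ and $W'$ be the energies of the single steps and of the loops contained in it, and put $Q=\sqrt{TU'}+\sqrt{W'/T}$. It suffices to prove $\delta(a,b)\lesssim Q$, since we can then square and sum over loops that share no step.

By the Cauchy–Schwarz inequality,
$$\delta(s,t)\le\sqrt{2TU'}\qquad\text{for }s,t\in[a,b]\text{ with }|s-t|\le2T.\tag{3}$$
So assume $b-a>2T$, and shift the levels so that $L(a)=L(b)=0$.

The *window* of a zero $z\in[a,b]$ of $L$ is $[z-2T,z+2T]\cap[a,b]$. It contains more than $2T$ times. Call $z$ *upper* if $L\ge0$ at $T$ or more of them, and *lower* if $L\le0$ at $T$ or more of them. Every zero has at least one type.

*Two zeros $z,z'$ of a common type satisfy $\delta(z,z')\lesssim Q$.* By symmetry, suppose that both are upper and that the maximum of $L$ on the window of $z$ is at most its maximum on the window of $z'$. Choose $T$ distinct times $s$ in the window of $z$ with $L(s)\ge0$.

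Since $L$ moves by at most one per step, each such $s$ has a partner $t(s)$ at the same level in the window of $z'$. Each unordered pair $\{s,t(s)\}$ arises at most twice. Hence some $s$ has $\delta(s,t(s))^2\le2W'/T$. The path $z,s,t(s),z'$ and (3) prove the claim.

If $a$ and $b$ share a type, we are done. Otherwise, by symmetry, $a$ is upper and $b$ is not. Let $z$ be the last upper zero, and let $z'$ be the next zero. Both $z'$ and $b$ are lower.

- If $z'-z\le2T$, apply the claim and (3) along the path $a,z,z',b$.
- If $z'-z>2T$, note that $L$ has constant sign strictly between $z$ and $z'$. This sign is negative, because $z'$ is not upper. So $z$ is also lower, and we apply the claim along the path $a,z,b$. ∎

*Proof of Theorem 2.* By Lemma B.1(a), BlindCut satisfies
$$\mathbb E\,\mathrm{KL}_{\mathcal P}\gtrsim\frac mHU+\frac W{H^2}.$$
Lemmas B.1(b) and B.2 then give $\mathrm{KL}_{\max}\lesssim(TH/m+H^2/T)\,\mathbb E\,\mathrm{KL}_{\mathcal P}$. Take $T=\lceil\sqrt{mH}\rceil$. ∎

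### B.2 Live Segmentation

We define three families of flat intervals.

- A *record interval* joins a block's first visit to some level with its first visit to an adjacent level farther from the block's starting level.
- A *local dyadic loop* joins visits number $j2^i$ and $(j+1)2^i$ to a level, where visits are counted from zero within one block.
- A *global dyadic loop* is defined in the same way, with visits counted over the whole episode.

Let $R$, $W_{\rm loc}$ and $W_{\rm glob}$ be their energies. Every loop is a concatenation of at most $2\ell$ global dyadic loops at its level. So its squared distance is at most $2\ell$ times their energy. For a loop inside a block, the same holds with local dyadic loops.

**Lemma B.3.** *We have $V\lesssim wR+\ell W_{\rm loc}+(\ell/w)W_{\rm glob}$.*

*Proof.* For a block $B$, let $Z_B$ be its contribution to $wR+\ell W_{\rm loc}$. Every time in $B$ is joined to the start of $B$ by one loop inside $B$ and at most $w$ record intervals. Thus the $\delta$-diameter of $B$ is $O(\sqrt{Z_B})$.

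Consider a family of loops that share no step. Those contained in $B$ have total energy at most $2Z_B$.

Now let $[a,b]$ be a member contained in no block, and let $B_1,\dots,B_k$ be the blocks sharing a step with it. Let $W'$ be the energy of the global dyadic loops inside $[a,b]$. We show that
$$\delta(a,b)^2\lesssim\max_jZ_{B_j}+(\ell/w)W'.\tag{4}$$

If $k=2$, this follows from the diameter bound. Otherwise $B_2,\dots,B_{k-1}$ are complete blocks inside $[a,b]$. A complete block travels from one end of a band of levels $[jw,(j+1)w]$ to the other. Call $j$ its *index*. Consecutive complete blocks have indices differing by at most one.

The starting level of $B_2$ is within $2w$ of $L(a)$, and the final level of $B_{k-1}$ is within $w$ of $L(b)=L(a)$. So the indices of these two blocks differ by at most four. Apply first-passage splitting to the sequence of indices. It leads from $B_2$ to $B_{k-1}$ by at most four moves to the next block and at most five jumps between blocks of equal index.

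Consecutive blocks share a time. Two blocks of equal index both visit every level of their band, so for each of these levels there is a loop with one end in each block. Loops at different levels decompose into different dyadic loops. Hence one of these loops has squared distance at most $2\ell W'/w$. The triangle inequality and the diameter bound now give (4).

Finally, a loop that shares a step with a block without being contained in it includes the first or last step of that block. Each block therefore appears in (4) for at most two members of the family. Summing proves the lemma. ∎

*Proof of Theorem 4.* Applying Lemma B.1(a) to the four options of LiveCut gives
$$\mathbb E\,\mathrm{KL}_{\mathcal P}\gtrsim\frac mH(U+R)+\frac m{Hw\ell}W_{\rm loc}+\frac1{H\ell}W_{\rm glob}.$$
By Lemmas B.1(b) and B.3, $\mathrm{KL}_{\max}\lesssim\ell^2(wH/m+H/w)\,\mathbb E\,\mathrm{KL}_{\mathcal P}$. Substitute $w=\lceil\sqrt m\rceil$. ∎

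### B.3 Sum Feedback

*Proof of the upper bound in Theorem 6.* A segment $[a,b]$ contributes
$$\frac{(D(b)-D(a))^2}{2(b-a)}\le\frac12\sum_{h=a+1}^b(D(h)-D(h-1))^2.$$
So the partition into single steps attains $\mathrm{KL}_{\max}$, and thinning it is $(8H/m)$-competitive. Apply Theorem 1. ∎

## Appendix C: Proofs for the Regret Lower Bounds

### C.1 Embedding a Markov Chain in a Linear MDP

Let $z_1,\dots,z_H$ be a time-inhomogeneous Markov chain on a set $Z$ of at most four *modes*, with $z_1$ fixed. Each mode has a slope $\sigma(z)\in\{-1,1\}$ and real signals $f_h(z)$. In this appendix, put
$$S(t)=\sum_{h\le t}\sigma(z_h),\qquad D(t)=\sum_{h\le t}f_h(z_h),\qquad r_0=r_{\max}/4,$$
and assume that $D(H)=0$ always.

A *cutting map* is a deterministic map from mode sequences to partitions $\mathcal P$ with at most $m$ segments. Its *information* is
$$I=\mathbb E\sum_{[a,b]\in\mathcal P}\omega(a,b)\,(D(b)-D(a))^2.$$
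Here $\omega(a,b)=\operatorname{sig}'(r_0(S(b)-S(a)))$ under binary feedback, and $\omega(a,b)=1/(b-a)$ under sum feedback. Let $I_{\mathsf X}$ be the largest information of a map in class $\mathsf X$. It is positive in all our instances.

**Lemma C.1.** *There are a linear MDP with $d=|Z|+2$, a regular $\theta^*$ and a number $\gamma>0$ such that:*

*(a) $c_{\mathsf X}(\theta^*)\ge\gamma/(3I_{\mathsf X})$ for each class $\mathsf X$.*

*(b) A cutting map with information $I>0$ and at most $m'\ge3$ segments yields a consistent learner of the same class, using at most $m'$ segments, with $\limsup_K\mathbb E\mathcal R(K)/\log K\le20\gamma/I$.*

*Proof.* Use basis vectors $e_z$ for $z\in Z$, together with $e_0$ and $e_*$. The fixed initial state has two actions. In all other states, the actions have identical features and transitions.

- The *risky* action has feature $e_{z_1}+(f_1(z_1)+\varepsilon)e_*$, where $0<\varepsilon\le1$. It leads through the states $(z_h,h)$, which have features $e_{z_h}+f_h(z_h)e_*$.
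- The *safe* action has feature $e_0$. It leads to a state with feature $e_0$, occupied through step $H-1$. At step $H$, the agent is in an additional state with feature $e_z$, for a uniformly random $z$.

At step $h<H$, let every pair whose feature contains $e_z$ move as the chain moves from $z$ at that step. Let every pair with feature $e_0$ move as the safe path does. At step $H$, let all pairs move to a common state. These transitions are linear in the features. The $e_*$-component of $\mu_h$ is zero, and the other components are probability measures.

To meet the normalization in Assumption 1, shrink the $e_*$-coordinate of the features until it is at most $(d-1)^{-1/2}$ in absolute value. Then multiply all features by $\sqrt{(d-1)/d}$. This is a change of coordinates, and we keep writing parameters in the original ones.

Let $\theta^\circ$ assign reward $r_0\sigma(z)$ to $e_z$ and zero to $e_*$. Let it assign to $e_0$ the reward that makes the two actions equally good. That reward is at most $r_0(H+1)/(H-1)\le r_{\max}/2$ in absolute value, so $\theta^\circ$ is interior to $\Theta$.

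Write $\theta_\eta=\theta^\circ+\eta e_*$. Under $\theta_\eta$, the risky action has advantage $\varepsilon\eta$. Take $\theta^*=\theta_{-\eta}$ for a small $\eta>0$, and put $\gamma=\varepsilon/\eta$. Then $\theta^*$ is regular, $\mathcal N=\mathbb Re_*$, and $\mathrm{Alt}=\{\theta_{\eta'}\in\Theta:\eta'>0\}$.

By Taylor expansion, a risky episode cut by a map with information $I$ has KL divergence
$$\tfrac12(\eta_1-\eta_2)^2\,(I+o(1))\tag{5}$$
between $\theta_{\eta_1}$ and $\theta_{\eta_2}$, as $\varepsilon,\eta_1,\eta_2\to0$. The convergence is uniform, because there are finitely many maps. Fix $\varepsilon$ and $\eta$ small enough.

For (a), given the past and its internal randomness, a learner in $\mathsf X$ uses a map in $\mathsf X$. By (5), a risky episode has divergence at most $3\eta^2I_{\mathsf X}$ against $\theta_\eta$. Lemma A.1, with $J_\pi$ the largest divergence in the class, gives $c_{\mathsf X}\ge\varepsilon\eta/(3\eta^2I_{\mathsf X})$.

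For (b), extend the given map to safe episodes within its class. With equal probabilities, use this map or isolate a uniformly random step. Let $J_\pi$ be the expected divergence of this rule, which satisfies the hypotheses of Lemma A.2. For the risky action, $J_\pi(\theta^*,\theta_{\eta'})$ increases with $\eta'\ge0$. By (5) it is at least $\eta^2I/5$ on $\mathrm{Alt}$. Hence $4G(J)\le20\gamma/I$. ∎

### C.2 Separating Blind from Live Segmentation

*Proof of Theorem 3.* Let $n=\lfloor H/8\rfloor$, fix an integer $1\le T\le n$, and put $q=\lfloor n/T\rfloor\asymp H/T$. Draw $p$ uniformly from $\{1+(2i-1)T:1\le i\le q\}$. Independently, draw $c$ uniformly from $\{3n+1,\dots,4n\}$. Set
$$S(t)=c-|t-c|,\qquad D(t)=\max\{0,\ T-|t-p|\}.$$

Four modes generate this process: before the bump of $D$, inside it, after it, and after time $c$. The modes form a Markov chain with time-dependent transition probabilities. Inside the bump, the sign of the signal is determined by the time. Note that $D(t)=0$ for $t>2n$, and that $\Pr(D(t)\ne0)\le1/q$ for every $t$.

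The times $p$ and $2c-p\le H$ are stopping times. Between them, $S$ has zero net change and $D$ changes by $-T$. Cutting at these two times is a live map with information at least $T^2/4$.

A blind map is a fixed partition. Its segments $[a,b]$ are of three kinds.

- If $a\ge3n$, the segment contributes nothing.
- If $b\le3n$, then $S$ increases by $k=b-a$. The change in $D$ is at most $k$, and it is nonzero with probability at most $2/q$. The contribution is at most $(2/q)k^2e^{-r_0k}\lesssim T/H$.
- At most one segment has $a<3n<b$, and it contributes only if $a\le2n$. By independence, it contributes at most $(T^2/q)\,\mathbb Ee^{-r_0|S(b)-a|}$. If $c\ge b$, then $S(b)-a>n$. If $c<b$, then $S(b)-a=2c-b-a$, which takes distinct integer values for distinct $c$. So the expectation is $O(1/n)$, and the contribution is $O(T^3/H^2)$.

Therefore $I_{\rm blind}\lesssim mT/H+T^3/H^2$. Choose $T=\min\{n,\lceil\sqrt{mH}\rceil\}\asymp\sqrt{mH}$. Then $T^2/I_{\rm blind}\gtrsim H^{3/2}/\sqrt m$, and Lemma C.1 applies. ∎

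### C.3 Separating Live from Hindsight Segmentation

*Proof of Theorem 5.* Let $n=\lfloor H/2\rfloor$ and $S(t)=n-|t-n|$. Fix an integer $1\le T\le n/2$, and put $q=\lfloor n/(2T)\rfloor\asymp H/T$. For $1\le i\le q$, *slot* $i$ consists of the times $n+2(i-1)T<t\le n+2iT$. Let $p_i=n+(2i-1)T$.

Draw $\iota\in\{1,\dots,q\}$ with $\Pr(\iota\ge i)=4^{1-i}$. Set
$$D(t)=2^{i-1}(T-|t-p_i|)\quad\text{on each slot }i\le\iota,$$
and $D(t)=0$ elsewhere. Three modes suffice: rising, falling through slot $\iota$, and falling afterwards.

The hindsight map that cuts at $2n-p_\iota$ and $p_\iota$ has information at least
$$\tfrac14\sum_i\Pr(\iota=i)\,4^{i-1}T^2\ge\tfrac3{16}qT^2\gtrsim HT.$$

To bound live maps, let $M_t=1$ for $t\le n$ and $M_t=4^{i-1}\mathbf 1\{\iota\ge i\}$ on slot $i$. Keep $M_t$ constant after slot $q$, including beyond time $H$. This is a mean-one martingale for the filtration of the modes, and
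$$(D(t)-D(t-1))^2\le M_t,\qquad D(t)^2\le T^2M_t.$$
The segments $[a,b]$ of a live map are of three kinds.

- If $b\le n$, the segment contributes nothing.
- If $a\ge n$ and $k=b-a$, the Cauchy–Schwarz inequality bounds its term by $ke^{-r_0k}\sum_{j\le k}M_{a+j}\lesssim\sum_{j\ge1}e^{-r_0j/2}M_{a+j}$. The left endpoints of the successive segments are stopping times, taken to be $H$ for absent segments. By optional stopping, these segments contribute $O(m)$ in total.
- At most one segment has $a<n<b$. Its left endpoint is deterministic, because the first $n$ steps are. Its term is at most $\sum_{t>n}T^2M_te^{-r_0|2n-t-a|}$, which has expectation $O(T^2)$.

Thus $I_{\rm live}\lesssim m+T^2$. Choose $T=\min\{\lfloor n/2\rfloor,\lceil\sqrt m\rceil\}\asymp\sqrt m$, and apply Lemma C.1. ∎

### C.4 Sum Feedback and Square-Root Regret

*Proof of the lower bounds in Theorem 6.* Use the two processes above with $T=1$. Since $D\ge0$, the term of a segment $[a,b]$ is at most $D(a)^2+D(b)^2$.

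In the first process, this gives $I_{\rm blind}\le2m/q\lesssim m/H$. The live map that isolates $[p,p+1]$ has information at least one.

In the second process, optional stopping gives $I_{\rm live}\le2m$. The hindsight map that isolates $[p_\iota,p_\iota+1]$ has information at least $3q/4\gtrsim H$. Apply Lemma C.1 in both cases. ∎

*Proof of Proposition 7.* Let $\Theta_0=\{\theta_\eta:|\eta|\le\eta_0\}$ for a small $\eta_0$, and let $\mathsf X$ be the weaker class. Take $\eta=(KI_{\mathsf X})^{-1/2}$. By (5), the whole interaction has divergence at most $3$ between $\theta_{-\eta}$ and $\theta_\eta$. By the Bretagnolle–Huber inequality, the regret under one of them is $\Omega(\varepsilon\sqrt{K/I_{\mathsf X}})$.

The map given for the stronger class labels a segment whose logit under $\theta_\eta$ is $\eta u$, where $u$ is its increment of $D$. Put $I=\mathbb Eu^2/4$, which is the quantity bounded below in Section C.2 or C.3. Let $y_k$ be the label of this segment in episode $k$. Play the risky action until $\sum_ku_k(y_k-\frac12)<-\sqrt{KI}$, and play the safe action afterwards.

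The summands are independent and identically distributed, with variance at most $I$. For small $\eta_0$, their mean $\mu$ has the sign of $\eta$ and satisfies $|\mu|\gtrsim|\eta|I$.

- If $\eta<0$, Wald's identity bounds the expected number of risky episodes by $(\sqrt{KI}+\max|u|)/|\mu|$. Each costs $\varepsilon|\eta|$.
- If $\eta>0$, the Hájek–Rényi maximal inequality bounds the probability of switching by $\sum_kI/(\sqrt{KI}+k\mu)^2\le I/(\mu\sqrt{KI})$. A switch costs at most $\varepsilon\eta K$.

For large $K$, the regret is therefore $O(\varepsilon\sqrt{K/I})$ on all of $\Theta_0$. The two minimax regrets differ by a factor $\Omega(\sqrt{I/I_{\mathsf X}})$, as claimed. ∎
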